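# A sharp matrix–vector threshold for estimating log-determinants below the tail bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds for randomized low-rank estimators of $\log\det(I+A)$, including the block Krylov estimator of Li and Zhu, stop at the tail $\tau_k=\sum_{i>k}\log(1+\lambda_i)$. We determine the cost of going below it. Fix $0<\alpha<1$ and $\beta\ge0$, and let $A$ be a real symmetric positive semi-definite matrix of any order that is known to satisfy $\tau_k\le L$. To make the error lie in $[-\beta\tau_k,\alpha\tau_k]$ with probability $2/3$,
$$(1+o(1))\Big(k+\frac{1-\alpha}{1+\beta}\cdot\frac{L}{2\log L}\Big)$$
exact real matrix–vector products are necessary and sufficient in the worst case, as $L\to\infty$ and uniformly in $k$. The lower bound covers all adaptive randomized algorithms. Its second term persists under an arbitrarily large eigenvalue gap and has no counterpart for the trace. The proof uses an exact likelihood formula to show that a Wishart block of order $N$ can mask many small eigenvalues from almost $N$ adaptive products.

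**Keywords** Log-determinant estimator · Matrix–vector complexity · Lower bound · Wishart matrix · Nyström approximation

**Mathematics Subject Classification** 68W20 · 68Q17 · 65F40 · 60B20

## 1 Introduction

The quantity $\log\det(I+A)$, with $A$ positive semi-definite, appears in Gaussian process likelihoods and as the information gain in Bayesian inverse problems [4, 17]. Often $A$ is available only through matrix–vector products, and their number measures the cost of an estimator. We work in this setting and write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $A$.

One family of estimators replaces $A$ with a low-rank approximation. Saibaba et al. [17] used randomized subspace iteration, and Li and Zhu [13] improved their bounds with a block Krylov space. For target rank $k$, the bounds for the trace and the log-determinant consist of a gap-dependent term plus, respectively,
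$$\sum_{i>k}\lambda_i\qquad\text{and}\qquad \tau_k(A)=\sum_{i>k}\log(1+\lambda_i).$$
Li and Zhu treat these tails as the best error bounds and use them as benchmarks in their experiments. Later, Persson and Kressner [16] obtained expected error $(1+k/(p-1))\tau_k(A)$ from $k+p$ products without a gap. In all these bounds the coefficient of the tail is at least one.

For the trace, a smaller coefficient is cheap. Hutch++ [14] applies Hutchinson's estimator [11] to the residual of a low-rank approximation. Its analysis gives absolute error $\alpha\sum_{i>k}\lambda_i$ with $O(k+1/\alpha)$ products, whatever the size of the tail.

For the log-determinant, sampling requires a polynomial approximation of the logarithm, whose degree grows with the condition number [18]. Low-rank preconditioners reduce this degree [8, 19]. Recently, Cortinovis and Toni [4] showed that a Nyström preconditioner and one sample give an error of order $\sqrt{\tau_k(A)}$, up to a factor logarithmic in the tail eigenvalues, if the quadratic form is evaluated exactly. This leaves open how many products it takes to beat the tail when the condition number is unrestricted.

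Two methods give lower bounds against adaptive algorithms for related problems. Braverman et al. [1] showed that the unexplored part of a Wishart matrix is again Wishart. This works with a number of products linear in the order. However, the log-determinant of a Wishart matrix is so concentrated that the matrix alone is an easy instance here. Chewi et al. [3] reduced adaptive algorithms to block Krylov algorithms and then matched moments. Dereziński et al. [6, Theorem 2.4] extended this to general spectral sums, using matrices of order $\Omega(m^6)$ to defeat $m$ products. Our question needs hard matrices whose entire log-determinant is only $O(m\log m)$.

In this paper we construct such matrices. Under the promise $\tau_k(A)\le L$, we find the number of products needed for each fixed coefficient $\alpha<1$, including its leading constant as $L\to\infty$. The main new ingredients are an exact likelihood for one eigenvalue placed beneath a Wishart block and the resulting masking theorem. Priors with matching moments are a classical tool [2, 12], and Yang [20] changes spectral entries one at a time in a different argument for linear sketches. The matching upper bound is assembled from known techniques.

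Section 2 fixes the model and collects the tools. Section 3 gives the algorithm, states the bounds, compares them with those of [13], and proves them. Section 4 lists limitations and open questions.

## 2 Preliminaries

We begin with the model, then record the facts we need about polynomials and random matrices, and finally recall the algorithm of [13].

### 2.1 Assumptions

Matrices and query vectors are real, arithmetic is exact, and logarithms are natural. The spectral norm is $\|\cdot\|$. For a symmetric positive semi-definite $A$ of order $n$ and an integer $k\ge0$, put
$$\ell(A)=\log\det(I+A),\qquad \tau_k(A)=\sum_{k<i\le n}\log(1+\lambda_i).$$

An *estimator with budget $m$* is a measurable randomized algorithm that obtains $Ax$ for at most $m$ adaptively chosen vectors $x$ and returns a number $\widehat\ell$. It knows $n$ and all parameters below, and its other computation is unrestricted.

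Fix $0<\alpha<1$ and $\beta\ge0$. The estimator is *accurate on $A$* if, with probability at least $2/3$,
$$-\beta\,\tau_k(A)\le \ell(A)-\widehat\ell\le\alpha\,\tau_k(A).\tag{2.1}$$
The choice $\beta=0$ gives the one-sided form used in [13, 17], and $\beta=\alpha$ bounds the absolute error. For $k=0$, (2.1) is a relative error bound.

Let $m^*(k,L)$ be the least budget of an estimator that is accurate on every $A$, of every order, with $\tau_k(A)\le L$. Throughout,
$$\xi=\frac{1-\alpha}{1+\beta},\qquad m_L=\frac{\xi L}{2\log L}.$$

### 2.2 Chebyshev polynomials

Let $T_q$ be the Chebyshev polynomial of degree $q$. The standard residual polynomials for shifted linear systems give a relative approximation of the logarithm.

**Lemma 2.1.** *For $\kappa\ge1$ and $q\ge1$ there is a polynomial $\phi$ of degree at most $q$ with*
$$|\phi(x)-\log(1+x)|\le 2e^{-q/\sqrt\kappa}\log(1+x),\qquad 0\le x\le\kappa .$$

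*Proof.* For $0<u\le1$ let $r_u(x)=T_q(1-2x/\kappa)/T_q(1+2/(u\kappa))$. The denominator is at least
$$T_q(1+2/\kappa)\ge\tfrac12(1+2/\sqrt\kappa)^q\ge\tfrac12e^{q/\sqrt\kappa},$$
so $|r_u|\le2e^{-q/\sqrt\kappa}$ on $[0,\kappa]$. Since $r_u(-1/u)=1$,
$$\phi(x)=\int_0^1\frac{x(1-r_u(x))}{1+ux}\,du$$
is a polynomial of degree at most $q$. Compare it with $\log(1+x)=\int_0^1x(1+ux)^{-1}du$. ∎

### 2.3 Gaussian and Wishart matrices

Let $G$ have independent standard normal entries. For fixed $S_1,S_2$, we have [10, Proposition 10.1]
$$\mathbb E\|S_1GS_2\|\le\|S_1\|\|S_2\|_F+\|S_1\|_F\|S_2\|.\tag{2.2}$$
If $G$ is $j\times(j+p)$ with $j,p\ge2$, then [10, Proposition 10.2]
$$\mathbb E\|G^\dagger\|_F^2=\frac{j}{p-1},\qquad \mathbb E\|G^\dagger\|\le\frac{e\sqrt{j+p}}{p}.\tag{2.3}$$

Write $\mathcal W_d(\nu)$ for the law of $GG^T$ when $G$ is $d\times\nu$. For $W\sim\mathcal W_d(\nu)$ with $\nu\ge d$, the following hold [15, Section 3.2].

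1. The density of $W$ is proportional to $\det(W)^{(\nu-d-1)/2}e^{-\operatorname{Tr}W/2}$ on $W\succ0$.
2. The determinant of $W$ is distributed as a product of independent $\chi^2_\nu,\dots,\chi^2_{\nu-d+1}$ variables.
3. Each diagonal entry of $W^{-1}$ is distributed as $1/\chi^2_{\nu-d+1}$. If $\nu\ge d+2$, then $\mathbb EW^{-1}=I/(\nu-d-1)$.

Also, $W\sim\mathcal W_N(N+1)$ satisfies $\|W\|\le5N$ with probability tending to one as $N\to\infty$ [5, Theorem II.13].

For $\nu=d+1$ the density is proportional to $e^{-\operatorname{Tr}W/2}$. Translating it shows that, for $S\sim\mathcal W_d(d+1)$ and fixed $B\succeq0$,
$$\mathbb P(S\succ B)=e^{-\operatorname{Tr}B/2},\qquad\text{and given } S\succ B,\quad S-B\sim\mathcal W_d(d+1).\tag{2.4}$$
For scalar $B$, this contains the known exponential law of the smallest eigenvalue [7].

Finally, $\operatorname{Rot}(B)$ denotes $OBO^T$ with $O$ an independent Haar orthogonal matrix. Since $GG^T$ and $G^TG$ have the same nonzero eigenvalues,
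$$S\sim\mathcal W_d(d+1)\quad\Longrightarrow\quad\operatorname{Rot}(S\oplus0)\sim\mathcal W_{d+1}(d).\tag{2.5}$$

### 2.4 Randomized block Krylov space algorithm

The estimator of Li and Zhu is the following.

> **Algorithm 1** (Block Krylov estimator [13])
>
> **Input:** $A$, target rank $k$, oversampling $p$, depth $q$.
>
> 1. Draw a Gaussian matrix $\Omega$ with $k+p$ columns.
> 2. Find an orthonormal basis $Q$ for the range of $(A\Omega,\dots,A^q\Omega)$.
> 3. Return $\ell(Q^TAQ)$.

It uses $O(q(k+p))$ products.

## 3 Algorithm and complexity analysis

We first describe an estimator that attains the threshold. The bounds and their proofs follow.

### 3.1 Algorithm

For large $L$, set
$$g=\log L,\qquad t=\frac{L^2}{g^{34}},\qquad k'=k+\Big\lceil\frac{\xi L+7k\log g}{\log t}\Big\rceil,\qquad p=\Big\lceil\frac{k'}g\Big\rceil+1,\qquad l=k'+p.$$
Let $\phi$ be the polynomial of Lemma 2.1 for $\kappa=g^{14}t$ and $q=\lceil g\sqrt\kappa\rceil$, and let $N_w=\lceil g^7\rceil$.

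> **Algorithm 2** (Nyström estimator with a threshold test)
>
> **Input:** $A$, $k$, $L$, $\alpha$, $\beta$.
>
> 1. If $n\le l$, read $A$ and return $\ell(A)$. Otherwise draw a Gaussian $\Omega\in\mathbb R^{n\times l}$. Form $\widehat A=A\Omega(\Omega^TA\Omega)^\dagger(A\Omega)^T$, with eigenvalues $\theta_1\ge\theta_2\ge\cdots$.
> 2. If $1+\theta_{k'}>t$, return $\sum_{i\le k}\log(1+\theta_i)+(1+\beta)(k'-k)\log t$.
> 3. Otherwise let $E=(I+\widehat A)^{-1/2}(A-\widehat A)(I+\widehat A)^{-1/2}$. Draw independent standard Gaussian vectors $w_1,\dots,w_{N_w}$ and return
> $$\ell(\widehat A)+\frac1{(1+g^{-3})^2N_w}\sum_{i=1}^{N_w}w_i^T\phi(E)w_i .$$

Step 3 is preconditioned stochastic estimation as in [4, 19]. Step 2 handles the case where the preconditioner may be inadequate. In that case the computed eigenvalues already certify a fraction $\xi$ of the largest possible tail.

### 3.2 Complexity bounds

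**Theorem 3.1** (Lower bound). *Fix $0<\alpha<1$, $\beta\ge0$ and $0<\eta<1$. There is $L_0=L_0(\alpha,\beta,\eta)$ such that, for all $L\ge L_0$ and $k\ge0$,*
$$m^*(k,L)\ge(1-\eta)\Big(k+\frac{1-\alpha}{1+\beta}\cdot\frac L{2\log L}\Big).$$
*This holds even if accuracy is required only on matrices of order at most $k+3L$.*

**Theorem 3.2** (Upper bound). *Fix $0<\alpha<1$ and $\beta\ge0$. For all sufficiently large $L$ and all $k\ge0$, Algorithm 2 uses at most*
$$\Big(1+O\Big(\frac{\log\log L}{\log L}\Big)\Big)\Big(k+\frac{1-\alpha}{1+\beta}\cdot\frac L{2\log L}\Big)$$
*products. If $\tau_k(A)\le L$, it satisfies (2.1) with probability at least $1-12/\log L$. The threshold on $L$ and the implied constant depend only on $\alpha$ and $\beta$.*

The lower bound rests on the next theorem, which does not involve the logarithm.

**Theorem 3.3** (Masking). *Let $N,m,K,n_0$ be positive integers with $N-m\ge16K$. Let $c>0$, $0<\varepsilon\le1/2$ and $\sigma=24c(N+1)/\varepsilon^2$. Let $\pi_0,\pi_1$ be probability measures on $[0,c]$ whose moments of order less than $K$ agree. For $b=0,1$, set*
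$$A_b=\operatorname{Rot}\big((cI_N+\sigma W)\oplus\operatorname{diag}(h_1,\dots,h_{n_0})\big),$$
*where $W\sim\mathcal W_N(N+1)$ and $h_1,\dots,h_{n_0}\sim\pi_b$ are independent. For every algorithm with budget $m$, the total variation distance between its outputs on $A_0$ and $A_1$ is at most*
$$8n_0\Upsilon\varepsilon^K,\qquad\text{where }\ \Upsilon=\Big(\frac N{N-m}\Big)^{32K^2}.$$

**Corollary 3.4** (Large gaps). *In the setting of Theorem 3.1, let $L\ge L_0$, $k\ge1$ and $\Gamma>1$. Suppose an estimator is accurate on every $A$ of order at most $k+3L$ with $\tau_k(A)\le L$ and $\lambda_k\ge\Gamma\lambda_{k+1}$. Then its budget is at least $(1-\eta)m_L$.*

For comparison, here is the log-determinant bound of Li and Zhu.

**Theorem 3.5** (Concentration bound [13]). *Suppose that $\lambda_k>\lambda_{k+1}>0$, that $p\ge2$, and that the Krylov matrix in Algorithm 1 has full column rank. With probability at least $1-\delta$,*
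$$0\le\ell(A)-\ell(Q^TAQ)\le\tau_k(A)+\sum_{i>k}\log(1+\zeta\lambda_i),\qquad \zeta=\frac{\lambda_{k+1}}{\lambda_k}\,T_{q-1}^{-2}\Big(\frac{2\lambda_k}{\lambda_{k+1}}-1\Big)C_g,$$
*where $C_g$ depends only on $n,k,p,\delta$.*

When $\tau_k(A)\le L$, the last sum is at most $\zeta e^L\tau_k(A)$. For a large enough gap, Theorem 3.5 therefore gives a coefficient arbitrarily close to one with $O(k)$ products. By Corollary 3.4, the one-sided coefficient $0.99$ already costs about $L/(200\log L)$ products, however large the gap.

Thus no algorithm whose budget depends only on $k$, $p$ and $q$ can lower the coefficient of $\tau_k(A)$ in Theorem 3.5 to a constant below one. Table 1 contrasts this with the trace.

**Table 1.** Products needed for a fixed coefficient $\alpha<1$ in front of the tail.

| Quantity | Guarantee | Number of products |
|---|---|---|
| $\operatorname{Tr}A$ | absolute error | $O(k+1/\alpha)$, from [14] |
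| $\ell(A)$ | one-sided | $(1+o(1))\big(k+(1-\alpha)\frac{L}{2\log L}\big)$ |
| $\ell(A)$ | absolute error | $(1+o(1))\big(k+\frac{1-\alpha}{1+\alpha}\frac{L}{2\log L}\big)$ |

### 3.3 Proofs of Theorems 3.1–3.3

We first describe what an algorithm sees. A total variation bound that holds for every value of the random seed also holds on average, so we may take the algorithm to be deterministic. After orthogonalizing and padding its queries, we may assume that it applies a symmetric matrix $A$ of order $d>m$ to exactly $m$ orthonormal vectors $x_1,\dots,x_m$. We extend its rules arbitrarily to all symmetric inputs.

Before the $j$th product, choose an orthonormal basis of $\{x_1,\dots,x_{j-1}\}^\perp$ that begins with $x_j$, as a measurable function of the past. Record the $d-j+1$ coordinates of $Ax_j$ along this basis. The remaining coordinates are already known by symmetry. The list of records is the *transcript*, and its densities are taken with respect to Lebesgue measure.

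Put $r=d-m$. The transcript determines an orthonormal basis of $\mathbb R^d$ beginning with $x_1,\dots,x_m$, in which
$$A=\begin{pmatrix}T&C^T\\ C&D\end{pmatrix},\qquad T\in\mathbb R^{m\times m},\quad D\in\mathbb R^{r\times r}.$$
The blocks $T$ and $C$ are functions of the transcript. The next lemma is the Wishart argument of [1, Lemma 3.4], with the density written out.

**Lemma 3.6.** *Fix $s\in\mathbb R$ and let $A+sI\sim\mathcal W_d(\nu)$ with $\nu\ge m$. The transcript has density $f_\nu(T+sI,C)$, where*
$$f_\nu(T,C)=\gamma_\nu\det(T)^{(\nu-d-1)/2}\exp\Big(-\tfrac12\operatorname{Tr}T-\tfrac12\operatorname{Tr}(CT^{-1}C^T)\Big)\mathbf 1_{T\succ0}$$
*and $\gamma_\nu$ depends only on $d,m,\nu$. Moreover, $\det(T+sI)$ is a product of independent $\chi^2_\nu,\dots,\chi^2_{\nu-m+1}$ variables. The Schur complement*
$$R=D+sI-C(T+sI)^{-1}C^T$$
*has law $\mathcal W_r(\nu-m)$ and is independent of the transcript.*

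*Proof.* Put $R_0=A+sI$, $a_j=x_j^TR_{j-1}x_j$ and $R_j=R_{j-1}-R_{j-1}x_jx_j^TR_{j-1}/a_j$. Assume inductively that the first $j-1$ records determine $R_0-R_{j-1}$. Assume also that, given these records, $R_{j-1}$ is Wishart on $\{x_1,\dots,x_{j-1}\}^\perp$ with $\nu-j+1$ degrees of freedom.

In the chosen basis, write $R_{j-1}=GG^T$, where $G$ has first row $u^T$ and remaining rows $G'$. Then $R_{j-1}x_j$ has coordinates $(a_j,v_j)=(\|u\|^2,G'u)$. Here $a_j\sim\chi^2_{\nu-j+1}$, and $v_j\sim\mathcal N(0,a_jI_{d-j})$ given $a_j$. So the density of $(a_j,v_j)$ is a constant times
$$a_j^{(\nu-d-1)/2}\exp\big(-\tfrac12(a_j+\|v_j\|^2/a_j)\big)\mathbf 1_{a_j>0}.$$
The matrix $R_j=G'(I-uu^T/a_j)G'^T$ is independent of $(a_j,v_j)$ and is Wishart with $\nu-j$ degrees of freedom. The $j$th record is $(a_j,v_j)$ translated by a function of the earlier records. This completes the induction.

Now multiply the conditional densities, using $\prod_ja_j=\det(T+sI)$ and
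$$\sum_j\big(a_j+\|v_j\|^2/a_j\big)=\operatorname{Tr}(R_0-R_m)=\operatorname{Tr}(T+sI)+\operatorname{Tr}\big(C(T+sI)^{-1}C^T\big).\qquad∎$$

#### 3.3.1 Masking one eigenvalue

In this subsection $d=N+1$, and $N,m,K,\varepsilon,\Upsilon$ are as in Theorem 3.3. We first compute the likelihood of one eigenvalue placed below a Wishart block.

**Lemma 3.7.** *Let $s\ge0$ and $A=\operatorname{Rot}(W\oplus(-s))$ with $W\sim\mathcal W_N(N+1)$. On the set $\{T\succ0\}$, the transcript has density $f_N(T,C)\Psi(s)$, where*
$$\Psi(s)=\frac{e^{-s/2}}{\det(I+sT^{-1})}\;\mathbb E_z\exp\Big(\frac s2\cdot\frac{z^T\Sigma_s^2z}{z^T\Sigma_sz}\Big),\qquad\Sigma_s=I_r+CT^{-1}(T+sI)^{-1}C^T,$$
*and $z$ is uniform on the unit sphere of $\mathbb R^r$.*

*Proof.* For $s=0$ this follows from (2.5) and Lemma 3.6. Let $s>0$, and consider the auxiliary law $A+sI=\operatorname{Rot}(S\oplus0)\sim\mathcal W_d(N)$.

Let $\mathcal E$ be the event that $A$ has $N$ positive eigenvalues, that is, $S\succ sI$. By (2.4), $\mathbb P(\mathcal E)=e^{-Ns/2}$, and given $\mathcal E$ the matrix $A$ has the law in the statement. The required density is therefore
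$$e^{Ns/2}f_N(T+sI,C)\,\mathbb P(\mathcal E\mid\text{transcript}).\tag{3.1}$$

Suppose $T\succ0$ and put
$$J=s\Sigma_s=sI+C\big(T^{-1}-(T+sI)^{-1}\big)C^T\succ0.$$
Then $D-CT^{-1}C^T=R-J$. By Sylvester's law of inertia, $\mathcal E$ occurs exactly when $R-J$ has $r-1$ positive eigenvalues.

Given the transcript, $R\sim\mathcal W_r(r-1)$. By (2.5) we may write $R=VS'V^T$, where $(V,z)$ is Haar orthogonal and $S'\sim\mathcal W_{r-1}(r)$ is independent of it. The nonzero eigenvalues of $J^{-1/2}RJ^{-1/2}$ are those of $S'V^TJ^{-1}V$. Hence $\mathcal E$ is the event $S'\succ(V^TJ^{-1}V)^{-1}$.

The block inverse formula gives $V(V^TJ^{-1}V)^{-1}V^T=J-Jzz^TJ/(z^TJz)$. A second use of (2.4) now yields
$$\mathbb P(\mathcal E\mid\text{transcript})=e^{-\operatorname{Tr}J/2}\;\mathbb E_z\exp\Big(\frac{z^TJ^2z}{2z^TJz}\Big).$$
On the other hand, the formula for $f_N$ gives
$$\frac{f_N(T+sI,C)}{f_N(T,C)}=\frac{e^{-ds/2+\operatorname{Tr}J/2}}{\det(I+sT^{-1})}.$$
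Substitute both identities into (3.1). ∎

The size of $\Psi$ is controlled by
$$M(T,C)=\operatorname{Tr}T^{-1}+\operatorname{Tr}\big(I_r+CT^{-2}C^T\big),$$
which we set to $\infty$ unless $T\succ0$. No adaptive choice of queries is likely to make $M$ much larger than $d$.

**Lemma 3.8.** *If $A+sI\sim\mathcal W_d(N)$ for a fixed $s$, then*
$$\mathbb P\big(M(T+sI,C)>2d/\varepsilon\big)\le\Upsilon\varepsilon^K.$$

*Proof.* Write $B=A+sI$, $T'=T+sI$ and $M=M(T',C)$. Let $\mathbb P_\nu$ refer to $B\sim\mathcal W_d(\nu)$. Since $B$ is singular under $\mathbb P_N$, we first take $\nu=N+8K$.

The block inverse formula gives
$$\operatorname{Tr}B^{-1}=\operatorname{Tr}T'^{-1}+\operatorname{Tr}\big(R^{-1}(I+CT'^{-2}C^T)\big).$$
By Lemma 3.6, $R$ is independent of the transcript and $\mathbb E_\nu R^{-1}=I/(8K-2)$. Therefore
$$M\le8K\,\mathbb E_\nu[\operatorname{Tr}B^{-1}\mid\text{transcript}].$$
Each diagonal entry of $B^{-1}$ is distributed as $1/\chi^2_{8K}$, and
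$$\mathbb E(\chi^2_{8K})^{-2K}=\prod_{a=1}^{2K}(8K-2a)^{-1}\le(4K)^{-2K}.$$
The inequalities of Jensen and Minkowski give $\mathbb E_\nu M^{2K}\le(2d)^{2K}$. Hence
$$\mathbb P_\nu(M>2d/\varepsilon)\le\varepsilon^{2K}.\tag{3.2}$$

We now return to $\mathbb P_N$. The ratio of the two transcript densities is $f_\nu/f_N=\det(T')^{4K}/\mathbb E_N\det(T')^{4K}$. By Lemma 3.6,
$$\int\frac{f_N^2}{f_\nu}=\mathbb E_N\det(T')^{4K}\;\mathbb E_N\det(T')^{-4K}=\prod_{i=r}^N\prod_{a=1}^{4K}\Big(1+\frac{8K}{i-2a}\Big).$$
Since $i\ge16K$, we have $i-2a\ge i/2$. The product is thus at most $\exp\big(64K^2\sum_{i=r}^N1/i\big)\le\Upsilon^2$. Combine this with (3.2) by the Cauchy–Schwarz inequality. ∎

**Lemma 3.9.** *Consider two laws for $s$ on $[0,\varepsilon^2/(24d)]$ whose moments of order less than $K$ agree. Let $W\sim\mathcal W_N(N+1)$ be independent of $s$. The two resulting laws of the transcript on $\operatorname{Rot}(W\oplus(-s))$ are within total variation distance $8\Upsilon\varepsilon^K$.*

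*Proof.* Let $\mathcal G=\{M(T,C)\le8d/\varepsilon\}$ and $\rho=\varepsilon/(24d)$, so that $0\le s\le\varepsilon\rho$.

We first bound the probability of leaving $\mathcal G$. If $M(T+sI,C)\le2d/\varepsilon$, then $T+sI\succeq\frac{\varepsilon}{2d}I\succeq2sI$, so $T\succeq\frac12(T+sI)$. These matrices commute, which gives $M(T,C)\le4M(T+sI,C)\le 8d/\varepsilon$. By (3.1) and Lemma 3.8, for each fixed $s$,
$$\mathbb P(\mathcal G^c)\le e^{Ns/2}\Upsilon\varepsilon^K\le2\Upsilon\varepsilon^K.\tag{3.3}$$

Next, fix a transcript in $\mathcal G$ and let $s$ be complex with $|s|\le\rho$. Then $\|sT^{-1}\|\le1/3$. With $F=CT^{-1}$ we have $FF^T\preceq\Sigma_0$, so
$$\Sigma_s=\Sigma_0+F\big((I+sT^{-1})^{-1}-I\big)F^T=\Sigma_0^{1/2}(I+\Delta)\Sigma_0^{1/2},\qquad\|\Delta\|\le\tfrac12 .$$
For a real unit vector $z$, it follows that
$$|z^T\Sigma_sz|\ge\tfrac12z^T\Sigma_0z,\qquad|z^T\Sigma_s^2z|\le\|\Sigma_sz\|^2\le\tfrac94\|\Sigma_0\|\,z^T\Sigma_0z.$$
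Also $|1+w|^{-1}\le e^{3|w|/2}$ for $|w|\le1/3$. Thus $\Psi$ is analytic on the disc $|s|\le\rho$, where
$$|\Psi(s)|\le\exp\Big(|s|\big(\tfrac12+\tfrac32\operatorname{Tr}T^{-1}+\tfrac94\|\Sigma_0\|\big)\Big)\le e^{3\rho M(T,C)}\le e.$$

By Cauchy's estimates, $\Psi$ differs from its Taylor polynomial of degree $K-1$ by at most $2e\varepsilon^K$ on $[0,\varepsilon\rho]$. That polynomial has the same mean under both laws of $s$. By Lemma 3.7, the two transcript densities therefore differ by at most $4e\varepsilon^Kf_N(T,C)$ on $\mathcal G$. With (3.3), the distance is at most $2e\varepsilon^K+2\Upsilon\varepsilon^K\le8\Upsilon\varepsilon^K$. ∎

#### 3.3.2 Lower bounds for log-determinant estimators

*Proof of Theorem 3.3.* Change the laws of $h_1,\dots,h_{n_0}$ from $\pi_0$ to $\pi_1$ one at a time. It suffices to show that the $i$th change moves the output law by at most $8\Upsilon\varepsilon^K$.

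Put $s=(c-h_i)/\sigma\in[0,\varepsilon^2/(24d)]$ and $B=\operatorname{Rot}(W\oplus(-s))$. The two laws of $s$ have equal moments of order less than $K$. A simulator with access to $B$ draws all $h_j$ with $j\ne i$ from their current laws, together with a Haar orthogonal matrix $O$ of order $N+n_0$. It then runs the algorithm on
$$O\big((cI+\sigma B)\oplus\operatorname{diag}(h_j:j\ne i)\big)O^T.$$
This matrix has exactly the required law, and each product with it costs one product with $B$. Lemma 3.9 applies to the simulator. ∎

We need two measures with equal low moments but very different logarithmic means.

**Lemma 3.10.** *For $K\ge2$ and $\delta>0$, there are $c\ge1$ and probability measures $\pi_0,\pi_1$ on $[0,c]$, with equal moments of order less than $K$, such that the means $\mu_b=\int\log(1+h)\,d\pi_b(h)$ satisfy $\mu_1\ge1/2$ and $\mu_0\le\delta\mu_1$.*

*Proof.* For a large $u$, take the nodes $y_0=0$, $y_1=1$ and $y_j=(j-1)u$ for $2\le j\le K$. The divided difference weights $\omega_j=\prod_{i\ne j}(y_j-y_i)^{-1}$ alternate in sign and annihilate all polynomials of degree less than $K$.

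Let $\pi_b$ put mass proportional to $|\omega_j|$ at each $y_j$ with $j\equiv b\pmod2$. The two normalizing constants are equal, and so are the required moments.

As $u\to\infty$, both $u^{K-1}|\omega_0|$ and $u^{K-1}|\omega_1|$ tend to $1/(K-1)!$, while $|\omega_j|=O(u^{-K})$ for $j\ge2$. Hence $\mu_0=O(u^{-1}\log u)$ and $\mu_1\to\log2$. Take $u$ large and $c=y_K$. ∎

*Proof of Theorem 3.1.* First, the budget must be at least $k$. Indeed, $A\sim\mathcal W_k(k)$ has $\tau_k(A)=0$, so (2.1) demands the exact value of $\ell(A)$. After $k-1$ products, Lemma 3.6 leaves an independent $R\sim\chi^2_1$, and $\ell(A)$ is strictly increasing in $R$. The exact value is therefore returned with probability zero.

This proves the theorem when $k\ge m_L/\eta$. Assume from now on that $k<m_L/\eta$, and suppose an accurate estimator has budget $m=\lfloor(1-\eta)(k+m_L)\rfloor$. All limits below are as $L\to\infty$, uniformly over such $k$.

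*The instances.* Set
$$y=(1-\eta/2)\xi,\qquad\delta=\xi\eta/16,\qquad K=\lceil2/\delta\rceil,$$
and take $c,\pi_0,\pi_1$ from Lemma 3.10. These do not depend on $L$, and $y+3\delta<1$. Define $A_0,A_1$ as in Theorem 3.3 with
$$N=k+\lfloor(1-\eta/2)m_L\rfloor,\qquad n_0=\lfloor(1-y-2\delta)L/\mu_1\rfloor,\qquad\varepsilon=L^{-\delta}.$$
Then $N=\Theta(L/\log L)$ and $n_0\le2L$. For large $L$, the order is at most $3L$ and $N-m\ge\eta N/3\ge16K$. By Theorem 3.3, the two output laws are within distance
$$16L\,(3/\eta)^{32K^2}L^{-2}=o(1).\tag{3.4}$$

*The tails.* Write $\ell(A_b)=Z+H_b$, where $Z=\ell(cI+\sigma W)$ and $H_b=\sum_i\log(1+h_i)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$H_0\le2\delta L,\qquad(1-y-3\delta)L\le H_1\le(1-y-\delta)L.$$
Also $1+c+\sigma\|W\|=O(N^2L^{2\delta})\le L^{2+2\delta}$ with probability $1-o(1)$. The $k$ largest eigenvalues of $A_b$ belong to the block $cI+\sigma W$. Its other $N-k$ eigenvalues contribute at most
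$$(N-k)(2+2\delta)\log L\le(y+\delta)L$$
to the tail. Thus, with probability $1-o(1)$,
$$\tau_k(A_0)\le(y+3\delta)L\le L,\qquad\tau_k(A_1)\le L.$$

*Concentration of $Z$.* We have
$$Z=N\log\sigma+\log\det W+\sum_{i=1}^N\log\Big(1+\frac{1+c}{\sigma\lambda_i(W)}\Big).$$
The term $\log\det W$ is a sum of $N$ independent variables of bounded variance. By (2.4), $\sigma W\succ(1+c)I$ with probability $e^{-N(1+c)/(2\sigma)}=1-o(1)$. On that event the last sum lies in $[0,N\log2]$. Since $N=o(L)$, there is a deterministic $Z_*$ such that $|Z-Z_*|\le\delta L$ with probability $1-o(1)$.

*The contradiction.* By (2.1), each of the following holds with probability at least $2/3-o(1)$:
$$\widehat\ell\le Z_*+\big(3\delta+\beta(y+3\delta)\big)L\quad\text{on }A_0,\qquad\widehat\ell\ge Z_*+(1-y-4\delta-\alpha)L\quad\text{on }A_1.$$
The second threshold exceeds the first by
$$\big(1-\alpha-(1+\beta)y-(7+3\beta)\delta\big)L\ge(1-\alpha)\eta L/16>0.$$
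The output laws are therefore at distance at least $1/3-o(1)$, contradicting (3.4). ∎

*Proof of Corollary 3.4.* Let $B\succeq0$ have order at most $3L$ and $\ell(B)\le L$, so that $\|B\|\le e^L$. Then $A=\Gamma e^LI_k\oplus B$ satisfies the hypotheses, $\tau_k(A)=\tau_0(B)$, and $\ell(A)-\ell(B)$ is known. The estimator thus gives an accurate estimator for $B$ with target rank zero and the same budget. Apply Theorem 3.1 with $k=0$. ∎

#### 3.3.3 Structural bounds for Algorithm 2

Assume $n>l$. Split the eigenvalue decomposition of $A$ after $k'$ eigenvalues as $A=U_1\Lambda_1U_1^T+U_2\Lambda_2U_2^T$. Put
$$\Omega_1=U_1^T\Omega,\qquad\Omega_2=U_2^T\Omega,\qquad\Phi=\Lambda_2^{1/2}\Omega_2\Omega_1^\dagger.$$
The following deterministic estimates use the technique of [9, 10].

**Lemma 3.11.** *If $\Omega_1$ has full row rank, then $0\preceq\widehat A\preceq A$ and*
$$\theta_j\ge\frac{\lambda_j}{1+\|\Phi\|^2/\lambda_j}\qquad(j\le k',\ \lambda_j>0),$$
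$$\|E\|\le\lambda_{k'+1}+\|\Phi\|^2,\qquad\ell(A)-\ell(\widehat A)=\ell(E)\le\ell(\Lambda_2+\Phi\Phi^T).$$

*Proof.* Work in the eigenbasis, and let $P$ be the orthogonal projector onto the range of $A^{1/2}\Omega$. Then $\widehat A=A^{1/2}PA^{1/2}\preceq A$, and $\widehat A$ has the same eigenvalues as $PAP$.

The range of $P$ contains every vector
$$v=A^{1/2}\Omega\Omega_1^\dagger x=\begin{pmatrix}\Lambda_1^{1/2}x\\ \Phi x\end{pmatrix}.$$
Vectors $x$ supported on the first $j$ coordinates give a $j$-dimensional space of such $v$. On this space,
$$v^TAv\ge\lambda_j\,x^T\Lambda_1x,\qquad\|v\|^2\le(1+\|\Phi\|^2/\lambda_j)\,x^T\Lambda_1x.$$
The Courant–Fischer theorem gives the bound on $\theta_j$.

Since $I-P$ annihilates all the vectors $v$,
$$(I-P)A^{1/2}=(I-P)Y,\qquad Y=\begin{pmatrix}0&0\\-\Phi&\Lambda_2^{1/2}\end{pmatrix}.$$
Hence $A-\widehat A\preceq Y^TY$, and the nonzero eigenvalues of $Y^TY$ are those of $\Lambda_2+\Phi\Phi^T$. Each eigenvalue of $E$ is at most the corresponding eigenvalue of $A-\widehat A$, because $(I+\widehat A)^{-1/2}$ is a contraction. Finally, $\det(I+A)=\det(I+\widehat A)\det(I+E)$. ∎

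*Proof of Theorem 3.2.* A product with $E$ costs one product with $A$, so the budget is at most $l+N_wq$. Since $\log t=2g-34\log g$,
$$l\le\big(1+O(g^{-1}\log g)\big)(k+m_L),\qquad N_wq=O(g^{15}\sqrt t)=O(L/g^2).$$
This gives the stated count.

For large $L$ we have $k'\ge L/g^2$ and $l\le2k'$. The inequality $x\le(1+x)\log(1+x)$ gives $\operatorname{Tr}\Lambda_2\le(1+\lambda_{k'+1})L$. The matrices $\Omega_1$ and $\Omega_2$ are independent and Gaussian, so (2.2) and (2.3) yield
$$\mathbb E\|\Phi\|\le\Big(\sqrt{\operatorname{Tr}\Lambda_2}+\sqrt{l\lambda_{k'+1}}\Big)\frac{e\sqrt l}p\le8g^2\sqrt{1+\lambda_{k'+1}}.$$
Also $\mathbb E\,\Phi\Phi^T=\frac{k'}{p-1}\Lambda_2\preceq g\Lambda_2$. By Lemma 3.11 and the concavity of the log-determinant,
$$\mathbb E\,\ell(E)\le\ell\big((1+g)\Lambda_2\big)\le(1+g)\tau_k(A).$$
Markov's inequality shows that, with probability at least $1-10/g$,
$$\|\Phi\|^2\le g^6(1+\lambda_{k'+1}),\qquad\ell(E)\le g^2\tau_k(A).\tag{3.5}$$
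Assume (3.5). Treating $\lambda_j\ge1$ and $\lambda_j<1$ separately, we obtain from Lemma 3.11
$$1+\theta_j\le1+\lambda_j\le g^7(1+\theta_j)\quad(j\le k'),\qquad\|E\|\le g^{14}(1+\theta_{k'}).\tag{3.6}$$

Suppose the algorithm stops in step 2, and put $\underline\tau=(k'-k)\log t$. Then $\tau_k(A)\ge\underline\tau\ge\xi L+7k\log g$. By (3.6),
$$\ell(A)-\widehat\ell=e_k+\tau_k(A)-(1+\beta)\underline\tau\qquad\text{with }0\le e_k\le7k\log g.$$
This is at least $-\beta\tau_k(A)$ and at most $\tau_k(A)-(1-\alpha)L\le\alpha\tau_k(A)$.

Suppose instead that it reaches step 3. Then $0\preceq E\preceq\kappa I$ by (3.6), and the relative error in Lemma 2.1 is at most $2/L\le g^{-3}$. Thus $\phi(E)\succeq0$, and $\operatorname{Tr}\phi(E)$ is within a factor $1\pm g^{-3}$ of $\ell(E)$.

Given $\Omega$, the average of the $w_i^T\phi(E)w_i$ has mean $\operatorname{Tr}\phi(E)$ and variance at most $2(\operatorname{Tr}\phi(E))^2/N_w$. With probability at least $1-2/g$, it is within a factor $1\pm g^{-3}$ of its mean. In that case, by (3.5),
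$$0\le\ell(A)-\widehat\ell\le\bigg(1-\Big(\frac{1-g^{-3}}{1+g^{-3}}\Big)^2\bigg)\ell(E)\le\frac{4\tau_k(A)}g\le\alpha\tau_k(A)$$
for large $L$. The total failure probability is at most $12/g$. ∎

## 4 Concluding remarks

We have found the asymptotic cost of improving the tail term in the log-determinant bounds of [13, 17]. Beyond the $k$ products spent on the dominant eigenvalues, each product is worth about $2\log L$ units of the tail. The factor two comes from a mask of $N$ eigenvalues of size roughly $N^2$. Such a mask is too numerous to deflate and too large to filter with substantially fewer than $N$ products.

The results are asymptotic in $L$ with $\alpha$ and $\beta$ fixed. The logarithmic factors in Algorithm 2 were chosen for a short proof, and we do not propose it as a practical method in this form. The sharp constant is proved only for real matrices and real queries. In the Hermitian setting of [13], a complex product with a real matrix is two real products, so our lower bounds hold there with an additional factor $1/2$.

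Two further questions remain. Step 3 of Algorithm 2 makes many sequential passes over $A$, and we do not know the threshold when the number of passes is limited, as it is in Algorithm 1. We also do not know the leading constant when $\alpha$ decreases like a power of $L$.
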